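# Iterated Euclidean and Entropic Projections onto Permutahedra with Convex or Concave Weights in Subpolynomial Amortized Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected gradient and mirror descent on the permutahedron $\mathcal{PH}(c)\subset\mathbb R^n$ require one projection per step. The standard projection algorithms take at least linear time, even if the gradient has one nonzero entry. Such a step can move all $n$ coordinates by distinct amounts, and its result is the input of the next step.

We show that the exact iterates can nevertheless be maintained implicitly. For the Euclidean divergence, suppose that the sorted weights $c$ split into $p$ convex or concave runs. For the KL divergence, suppose that $c>0$ and that $\log c$ splits in this way. After $n^{1+o(1)}$ preprocessing, a step with $k\ge1$ nonzero gradient entries takes $kp\cdot2^{O((\log n)^{2/3})}$ amortized real arithmetic operations, deterministically. We have $p=1$ for the standard permutahedron and for power-law, geometric and logarithmic discount weights. The Euclidean result extends to signed permutahedra. For arbitrary weights, we show that $n^{1/2-\epsilon}$ time per Euclidean step would refute the Online Matrix-Vector conjecture.

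## 1 Introduction

The permutahedron $\mathcal{PH}(c)$ is the convex hull of the permutations of a vector $c$ with $c_1\ge\dots\ge c_n$. For $c\ge0$, the signed permutahedron also allows sign changes. It is the unit ball of the dual of the ordered weighted $\ell_1$ norm. These polytopes arise in online learning of rankings (Yasutake et al., 2011; Suehiro et al., 2012) and in regularization (Negrinho and Martins, 2014). Mirror descent on them takes the form

$$\phi'(z^t_i)=\phi'(x^{t-1}_i)-g^t_i,\qquad x^t=\arg\min_{x\in\mathcal{PH}(c)}\Delta_\phi(x,z^t),\tag{1}$$

where $\Delta_\phi$ is the separable Bregman divergence generated by $\phi$. We consider $\phi(u)=u^2/2$ (Euclidean) and $\phi(u)=u\log u-u$ (KL). In the KL case, all weights and vectors are positive.

Duchi et al. (2008) proved two results for the simplex and the $\ell_1$ ball. A single projection takes expected linear time, and a projected gradient step with $k$ nonzero entries takes $O(k\log n)$ time. Lim and Wright (2016) extended the first result to permutahedra, obtaining $O(n\log d)$ time when $c$ has $d$ distinct values. This paper extends the second.

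On the simplex, a projection subtracts one threshold, which can be recorded once for all coordinates. Permutahedra have no such property. Let $c$ be strictly convex, start at a vertex, and add a large number to the smallest coordinate. The projection is another vertex, in which the coordinate of rank $i<n$ has moved from $c_i$ to $c_{i+1}$. These displacements are all different, and the step can be repeated indefinitely. In general, the correction applied to a coordinate depends on its rank, its neighbors, and all earlier corrections.

**Contributions.** Partition $[n]$ into $p$ intervals, called *segments*, on each of which the sequence $\phi'(c_i)$ is convex or concave. A partition with the least $p$ can be found greedily, and it has $p\le d$.

**Theorem 1.1.** *For the Euclidean or the KL divergence, there is a deterministic data structure that stores a vector $z$ and supports:*

- `Get`$(i)$*: return $z_i$;*
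- `Set`$(i,\zeta)$*: replace $z_i$ by $\zeta$;*
- `Project`*: replace $z$ by its exact projection onto $\mathcal{PH}(c)$.*

*Initialization and any $M$ operations take*
$$(n+pM)\cdot2^{O((\log n)^{2/3})}$$
*time, with real arithmetic and comparisons at unit cost. For the Euclidean divergence and $c\ge0$, the same holds for the signed permutahedron.*

A step of (1) with $k$ nonzero entries consists of $k$ calls to `Get` and `Set` and one call to `Project`. For both divergences, $p=1$ when $c_i$ is $n+1-i$, $i^{-\alpha}$, $e^{-\alpha i}$ (with $\alpha>0$) or $1/\log(1+i)$. For the Euclidean divergence, $p=1$ also for the Benjamini–Hochberg weights of Bogdan et al. (2015). All these vectors have $d=n$, so the cost per nonzero entry falls from at least $n$ to $n^{o(1)}$. Theorem 7.1 gives a conditional lower bound showing that some restriction on $c$ is needed.

The main ingredient is Theorem 5.3. Within a segment, the result of $T$ successive partial projections, taken against different windows of $c$, consists of only $T^{1+o(1)}$ pieces. Each piece is obtained from the *original* sequence by at most one projection and a shift. This allows us to postpone projections and pass them down a search tree in batches.

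**Related work.** We build on the reduction of projection to isotonic optimization by Lim and Wright (2016), and on the convex hull picture of isotonic regression (Barlow et al., 1972). Moondra et al. (2021) accelerate repeated projections onto base polytopes by reusing tight sets, but they work with explicit vectors. To our knowledge, no earlier method performs step (1) exactly in sublinear time for this class of weights.

Combining hulls through common tangents follows Overmars and van Leeuwen (1981). Their structure does not apply directly, since a change of rank deforms our hulls nonlinearly. Batching work in the nodes of a wide tree is the idea of the buffer tree (Arge, 2003).

Proofs not given in the text appear in Appendix A.

## 2 Projections and Upper Hulls

Write $u\ominus\gamma$ for $u-\gamma$ in the Euclidean case and for $ue^{-\gamma}$ in the KL case, and apply this entrywise to vectors. For fixed $\gamma$, this map is increasing and affine, so it commutes with taking means. We call it a *shift*. In the KL case we store $e^\gamma$ in place of $\gamma$, so only rational operations are needed.

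A sequence $u$ of length $m$, not necessarily sorted, has *elements* $1,\dots,m$ and *positions* $0,\dots,m$. Position $k$ separates elements $k$ and $k+1$. We write $(a,b]$ for the elements $a+1,\dots,b$, and $[a,b]$ for a *range* of positions. At *offset* $s$, the sequence is compared with $c_{s+1},\dots,c_{s+m}$. Define

$$\mathtt{PoolV}_s(u;a,b)=\phi'\Big(\operatorname*{mean}_{i\in(a,b]}u_i\Big)-\phi'\Big(\operatorname*{mean}_{i\in(a,b]}c_{s+i}\Big).$$

This is the unique $\gamma$ for which $u\ominus\gamma$ and $c_{s+\cdot}$ have the same sum on $(a,b]$. For $a<k<b$, put

$$D_s(u;a,k,b)=\mathtt{PoolV}_s(u;a,k)-\mathtt{PoolV}_s(u;k,b).$$

Associate with position $k$ the point

$$Q_k=\Big(k,\sum_{i\le k}(u_i-c_{s+i})\Big)\ \text{(Euclidean)},\qquad Q_k=\Big(\sum_{i\le k}c_{s+i},\sum_{i\le k}u_i\Big)\ \text{(KL)}.$$

The slope of $Q_aQ_b$ is the pool value or its exponential. Hence $D_s(u;a,k,b)$ is positive, zero or negative according as $Q_k$ is above, on or below the chord $Q_aQ_b$.

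An *$s$-vertex* of a range is a position whose point lies on the upper hull of that range. **Collinear points count as vertices.** If no range is named, we mean $[0,m]$. If $a<b$ are consecutive vertices, we call $(a,b]$ an *$s$-block*. Its interior points lie strictly below its chord. We use three facts without comment:

- A vertex of a range is a vertex of every subrange containing it.
- Between two vertices $a,b$ of a range, its vertices are those of $[a,b]$.
- Shifting all of $(a,b]$ by one constant changes no value of $D_s$ within $[a,b]$.

Let $y^s(u)_i$ be the pool value of the block containing $i$. This vector is nonincreasing. Define $P_s(u)=u\ominus y^s(u)$. The *jump* of a vector $w$ at position $k$ is $w_k-w_{k+1}$.

**Lemma 2.1** (Lim and Wright, 2016, in hull form). *If $z$ is nonincreasing, its projection onto $\mathcal{PH}(c)$ is $P_0(z)$. If also $z,c\ge0$, its Euclidean projection onto the signed permutahedron is $z-\max(y^0(z),0)$, which is nonnegative. Both projections are nonincreasing.*

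## 3 Rank Changes and Elementary Moves

We now fix a segment and renumber its weights $c_1,\dots,c_N$. A sequence of length $m$ has offsets $0\le s\le N-m$. Write $s\preceq s'$, and call $s'$ *finer*, if $s\le s'$ on a convex segment or $s\ge s'$ on a concave one. This is a total order. By convexity or concavity,

$$s\preceq s'\quad\Longrightarrow\quad \phi'(c_{s+i})-\phi'(c_{s'+i})\ \text{ is nonincreasing in } i.\tag{2}$$

**Lemma 3.1.**

*(a) If $w$ is nonincreasing, then $D_s(u\ominus w;a,k,b)\le D_s(u;a,k,b)$.*

*(b) If $s\preceq s'$, then $D_s(u;a,k,b)\le D_{s'}(u;a,k,b)$, with equality exactly when the sequence in (2) is constant on $(a,b]$. In particular, every $s$-vertex is an $s'$-vertex.*

We break projections into three kinds of *moves*. Each replaces the current sequence $x$ by $x\ominus w$ for a nonincreasing $w$, and *touches* a set of positions.

- `Shift`$(\delta)$ has $w\equiv\delta$ and touches nothing.
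- `Pinch`$(k,r)$, for $r\ge0$, has $w_i=r$ for $i\le k$ and $w_i=0$ otherwise. It touches $k$.
- `Flatten`$(s,a,b)$ requires $a<b$ to be $s$-vertices of $x$. With $y=y^s(x)$, it has $w_i=y_i$ on $(a,b]$, $w_i=y_{a+1}$ for $i\le a$, and $w_i=y_b$ for $i>b$. It touches every $s$-vertex in $[a,b]$.

In each case, $w$ has nonzero jumps only at touched positions. Note that `Flatten`$(s,0,m)$ produces $P_s(x)$.

**Lemma 3.2.** *The move* `Flatten`$(s,a,b)$ *preserves the set of $s'$-vertices for every $s'\succeq s$. Afterwards, every $s$-block in $(a,b]$ has pool value zero.*

## 4 Querying Hulls at Arbitrary Offsets

An *oracle* for a sequence answers two kinds of *calls*.

- `Sum`$(k)$ returns the sum of the first $k$ elements.
- `Block`$(s,a,b,i)$, for $a<i\le b$, returns the consecutive $s$-vertices $a'<i\le b'$ of $[a,b]$.

With the prefix sums of $c$ precomputed, $O(1)$ calls give any entry, point $Q_k$, or value $y^s_i$. The next three lemmas construct new oracles from old ones.

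**Lemma 4.1.** *Fix an offset and $K$ disjoint ranges that admit* `Block` *calls, and suppose that each point $Q_k$ costs one call. After $O(K\log^2n)$ calls, a* `Block` *query on the union of the ranges takes $O(1)$ calls. This holds for arbitrary $c$.*

**Lemma 4.2.** *Let $u$ be a concatenation of $K$ sequences with oracles. With $\operatorname{poly}(K,\log n)$ calls and time, we can build a table that answers any call on $u$ using $O(\log^4n)$ calls on the parts and $\operatorname{poly}(K,\log n)$ further time.*

**Lemma 4.3.** *For any offset $\sigma$, a call on $P_\sigma(u)$ can be answered with $O(\log^2n)$ calls on $u$.*

The number of calls per query in Lemma 4.2 does not depend on $K$. This is what allows us to use a wide tree.

## 5 Composing Many Projections

Let $x$ be obtained from a *base* sequence $u$ by a list of moves. Applying Lemma 4.3 once per move would give a cost exponential in the length of the list. We instead express $x$ directly in terms of $u$.

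A *description* of $x$ is a set $E$ of positions, called *breaks*, that contains $0$ and $m$. Consecutive breaks bound a *piece*. Each piece stores a constant $\delta$ and a label, which is either "raw" or an offset $\sigma$. On that piece,

$$x=u\ominus\delta\quad\text{or}\quad x=P_\sigma(u)\ominus\delta,\quad\text{respectively}.$$

By Lemmas 4.2 and 4.3, a description and its table answer a call on $x$ with $O(\log^6n)$ calls on $u$.

The *anchor* of a `Pinch` or `Flatten` is the least position that it touches. The following lemma restricts how moves can overlap.

**Lemma 5.1 (Nesting).** *Let $(a,b]$ be an $s$-block of the current sequence. Suppose that some move has touched a position strictly between $a$ and $b$, and let $e$ be the last such move. Then every position touched by $e$, including its anchor, lies in $[a,b]$.*

We start with one raw piece. A `Shift` changes only the constants. A `Pinch` adds its position to $E$ and changes the constants on its left. Algorithm 1 handles `Flatten`.

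---

**Algorithm 1** `Absorb`

**Input:** a description of $x$; a move `Flatten`$(s,a,b)$ with vector $w$

1. Mark each $s$-block $(a',b']\subseteq(a,b]$ for which $[a',b']$ contains the anchor of an earlier move.
2. Add $a$, $b$ and the ends of the marked blocks to $E$, splitting pieces as needed.
3. Replace each maximal run of unmarked blocks in $(a,b]$ by one piece with label $s$ and constant $0$.
4. On every other piece $w$ is constant. Add its value to the constant of that piece.

---

**Proposition 5.2.** `Absorb` *produces a description of $x\ominus w$. If at most $T$ moves came earlier, it uses $O(T+|E|+1)$ calls on $x$.*

One move can create a break near every earlier anchor, so the immediate bound on $|E|$ is quadratic in $T$. That bound is too weak for a recursive data structure, and the true growth is much slower.

**Theorem 5.3.** *After $T\ge2$ moves, $|E|\le T\cdot2^{O(\sqrt{\log T})}$.*

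We must also be able to convert a description back into moves on shorter sequences.

**Lemma 5.4.** *Let $u$ be a concatenation of $K$ parts, and let $x$ be obtained from $u$ by moves and have a description with breaks $E$. Then the parts of $u$ can be turned into the corresponding parts of $x$ by $O(|E|+K)$ moves in total. Computing these moves takes $O(|E|+K)$ calls.*

## 6 The `BufferAndPool` Algorithm

Let $B=2^{\lceil(\log n)^{2/3}\rceil}$, with logarithms to base 2. For each segment, we keep a B-tree whose leaves are the coordinates whose ranks lie in that segment, in order. Internal nodes other than the root have between $B$ and $2B$ children, and the root has at most $2B$. The height is at most $h=O((\log n)^{1/3})$.

Each node $v$ represents a sequence $x(v)$. A leaf stores one number. An internal node stores:

- the table of Lemma 4.2 for its base $u(v)$, the concatenation of its children's sequences;
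- a *buffer* of fewer than $B$ moves, which turn $u(v)$ into $x(v)$;
- a description of $x(v)$ and the table for its pieces.

The root represents the current entries of the segment. Other nodes do not reflect the buffers of their ancestors.

---

**Algorithm 2** `BufferAndPool`

`Apply`$(v,\text{move})$:

1. If $v$ is a leaf, update its number and return.
2. Append the move to the buffer, update the description, and rebuild its table.
3. If the buffer has $B$ moves, call `Flush`$(v)$.

`Flush`$(v)$:

1. Use Lemma 5.4 to convert the description into moves on the children, and `Apply` these in order.
2. Empty the buffer, reset the description to one raw piece, and rebuild the tables of $v$.

---

A flush leaves $x(v)$ unchanged, so the tables of the ancestors remain valid.

To insert or delete a leaf, go down its search path and flush each node together with an adjacent sibling, if there is one. Perform the usual B-tree update, which restructures only flushed nodes. Then rebuild the affected tables from the bottom up. The length of a node changes only while its buffer is empty, so stored labels remain valid offsets.

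**Proposition 6.1.** *Suppose that the tree never has more than $N$ leaves. Its initialization, followed by any $M$ insertions, deletions, root moves and root calls, takes $(N+M)\cdot2^{O((\log n)^{2/3})}$ time.*

*Proof of Theorem 1.1.* We keep the sorted vector in the $p$ trees, with a pointer from each coordinate to its leaf. In the signed case we keep the sorted magnitudes and store the signs separately. By symmetry, Lemma 2.1 then applies.

For `Get`, find the rank of the leaf from the subtree sizes and query the root.

For `Set`, find the new rank by binary search and delete the old leaf. Move one boundary element across each segment boundary between the old and new ranks, always into the tree with the vacancy. Then insert the new leaf. This takes $O(p)$ tree updates, and no tree exceeds the length of its segment.

For `Project`, apply Lemma 4.1 to the $p$ roots, each at offset zero in its own segment. This gives access to the global vertices and to $y=y^0(z)$. Let $w=y$ and $k^*=n$ in the unsigned case. In the signed case, let $w=\max(y,0)$, and let $k^*$ be the last index with $y_{k^*}>0$, or zero if there is none. In both cases $k^*$ is a vertex, and we must replace $z$ by $z\ominus w$.

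In each segment, let $a$ and $b$ be the first and last global vertices not exceeding $k^*$. They are also vertices of the segment's own sequence. Strictly between them, the jumps of $w$ are those produced by `Flatten`$(0,a,b)$. Any other jump inside the segment is at $a$ or $b$. Hence at most one `Flatten`, two `Pinch` moves and one `Shift` suffice. If there is no such vertex, a `Shift` suffices.

By Lemma 2.1, the vector remains sorted. Every operation uses $O(p\log^2n)$ of the operations in Proposition 6.1, which proves the bound. □

## 7 Arbitrary Weights

In the Online Matrix-Vector (OMv) problem, a Boolean $m\times m$ matrix is followed by $m$ Boolean vectors. Each product must be returned before the next vector arrives. The OMv conjecture of Henzinger et al. (2015) states that total time $O(m^{3-\epsilon})$ is impossible for every $\epsilon>0$.

**Theorem 7.1.** *Suppose that, for some $\epsilon>0$, a deterministic data structure supports the Euclidean operations of Theorem 1.1 for arbitrary $c$, taking $n^{O(1)}+O(Mn^{1/2-\epsilon})$ time for initialization and $M$ operations. Then the OMv conjecture fails in the same machine model.*

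Since $p\le n$, the factor $p$ in Theorem 1.1 cannot be replaced by $p^{1/2-\epsilon}$ under this conjecture.

## 8 Discussion

For weights with a bounded number of convex or concave runs, exact projected gradient and entropic mirror descent run in time almost linear in $n$, the number of steps, and the number of coordinates read or updated.

The bound is asymptotic, and we make no claim about practical speed. It counts arithmetic operations and does not bound the bit length of the iterates. The proof uses the fact that shifts are affine, so it does not cover general Bregman divergences. We leave open whether polylogarithmic time is possible for $p=1$, and whether the linear dependence on $p$ is optimal.

## A Proofs Omitted From Main Paper

### A.1 Section 2 Proofs

*Proof of Lemma 2.1.* Let $y=y^0(z)$ and $x=z\ominus y$. A prefix of a block has pool value at most that of the block. Hence $\sum_{i\le k}x_i\le\sum_{i\le k}c_i$ for all $k$, with equality at vertices.

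Inside a block, $x$ is nonincreasing. At an interior vertex $k$, the tight constraint gives $x_k\ge c_k\ge c_{k+1}\ge x_{k+1}$. So $x$ is sorted and majorized by $c$, which means $x\in\mathcal{PH}(c)$.

The vector $\phi'(z)-\phi'(x)=y$ is nonincreasing and jumps only at tight prefixes. It therefore lies in the normal cone at $x$, which proves optimality.

In the signed case, $x'=z-\max(y,0)$ equals $x$ on the prefix where $y>0$ and equals $z\le x$ afterwards. That prefix ends at a vertex $k$, where $x_k\ge c_k\ge0$ if $k>0$. Thus $x'$ is nonnegative, sorted, and satisfies the prefix inequalities. Finally, $\max(y,0)$ is a nonnegative combination of indicators of tight prefixes, so $x'$ is optimal. □

### A.2 Section 3 Proofs

*Proof of Lemma 3.1.* Put

$$G(u)=\phi'\big(\operatorname{mean}_{(a,k]}u\big)-\phi'\big(\operatorname{mean}_{(k,b]}u\big),$$

so that $D_s(u;a,k,b)=G(u)-G(c_{s+\cdot})$. If $w$ is nonincreasing, then $w_i\ge w_k$ on $(a,k]$ and $w_i\le w_{k+1}$ on $(k,b]$. Shifts are increasing and commute with means, so

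$$G(u\ominus w)\le G(u)-(w_k-w_{k+1})\le G(u).$$

Both inequalities are equalities exactly when $w$ is constant on $(a,b]$. This proves (a). For (b), let $w$ be the sequence in (2). Then $c_{s'+\cdot}=c_{s+\cdot}\ominus w$, and we apply the same inequality to $c_{s+\cdot}$. □

*Proof of Lemma 3.2.* The vector $w$ is constant on each $s$-block, so interior points remain strictly below the chord of their block. The new pool values are $y-w$. They are nonincreasing and vanish on $(a,b]$. Hence the $s$-vertices are unchanged.

For $s'\succeq s$, these positions are $s'$-vertices both before and after the move. Between consecutive ones the sequence has only been shifted, so all $s'$-vertices are unchanged. □

### A.3 Section 4 Proofs

*Proof of Lemma 4.1.* Add the ranges from left to right. Store the current hull as a list of portions of the individual hulls and the edges joining them. A `Block` query on it then needs at most one call.

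Let $L$ be the current hull and $R$ the next one. An edge of $L$ survives in the union exactly when no point of $R$ is strictly above its line. We test this with $O(\log n)$ calls, by binary search on the edge slopes of $R$. The surviving edges form a prefix of $L$, which a second binary search finds. The surviving suffix of $R$ is found symmetrically. Joining the two costs $O(\log^2n)$ calls in all. □

*Proof of Lemma 4.2.* Store the lengths and sums of the parts, which handles `Sum`. If part $j$ occupies $(o_{j-1},o_j]$, let $R_j=[o_{j-1}+1,o_j]$, and let $R_0=\{0\}$. A query within $R_j$ at offset $s$ is a query on part $j$ at offset $s+o_{j-1}$. Only these offsets are used.

For $i\le j\le l$, call $R_j$ *live* for $(i,l,s)$ if it contains an $s$-vertex of $R_i\cup\dots\cup R_l$. Lemma 4.1 tests this. By Lemma 3.1(b), liveness is monotone in $s$. We find its threshold by binary search and store it for every triple $i,j,l$.

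Consider a query for element $k$ on $R_i\cup\dots\cup R_l$. The left end of the answer lies in the range containing position $k-1$, or in the nearest live range to its left. The right end lies in the range containing $k$, or in the nearest live range to its right. The table identifies these at most four ranges. Two consecutive vertices of a point set are consecutive vertices of every subset containing both. So Lemma 4.1, applied to these ranges, gives the answer with $O(\log^2n)$ calls.

A general range consists of one such union and at most two partial ranges. Applying Lemma 4.1 once more gives $O(\log^4n)$ calls. □

*Proof of Lemma 4.3.* Let $x=P_\sigma(u)$. For `Sum`$(k)$, find the $\sigma$-block $(a,b]$ of $u$ containing $k$. The first $a$ elements of $x$ sum to $\sum_{i\le a}c_{\sigma+i}$, and on $(a,k]$ the sequence $x$ is a known shift of $u$.

Now consider a query on $[a,b]$ at offset $s$. If $[a,b]$ contains no $\sigma$-vertex of $u$, then $x$ is a shift of $u$ there, and we query $u$. Otherwise, let $a'$ and $b'$ be the first and last such vertices. The ranges $[a,a'-1]$ and $[b'+1,b]$ lie inside $\sigma$-blocks, so they too can be queried on $u$. For $[a',b']$ there are three cases.

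- If $s\succeq\sigma$, its $s$-vertices for $x$ are those for $u$, by Lemma 3.2.
- If $s\prec\sigma$ and $\phi'(c_{s+i})-\phi'(c_{\sigma+i})$ is constant on $(a',b']$, then $D_s=D_\sigma$ within the range, and we use offset $\sigma$. By (2), constancy can be tested at the two ends.
- Otherwise, $D_s(x;a',k,b')<D_\sigma(x;a',k,b')\le0$ for all $a'<k<b'$, by Lemmas 3.1(b) and 3.2. The only vertices are $a'$ and $b'$.

Combine the three ranges by Lemma 4.1. □

### A.4 Section 5 Proofs

*Proof of Lemma 5.1.* The claim is trivial for a `Pinch`. Let $e$ be a `Flatten` at offset $\sigma$ that touched $k$, where $a<k<b$. Let $x$ be the current sequence.

Immediately after $e$, position $k$ was a $\sigma$-vertex. Since then, $(a,b]$ has only been shifted, so $D_\sigma(x;a,k,b)\ge0$. On the other hand, $D_s(x;a,k,b)<0$, because $(a,b]$ is an $s$-block. Lemma 3.1(b) gives $s\prec\sigma$.

Suppose that $e$ also touched some $k'<a$. By Lemma 3.2, immediately after $e$ the points of $k'$ and $k$ lay on one supporting line at offset $\sigma$. So $D_\sigma(\cdot\,;k',a,k)\le0$ at that time. By Lemma 3.1, neither the later moves nor the change to offset $s$ can increase this quantity. Therefore

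$$\mathtt{PoolV}_s(x;k',a)\le\mathtt{PoolV}_s(x;a,k)<\mathtt{PoolV}_s(x;a,b),$$

where the second inequality holds because $Q_k$ is strictly below the chord of its block. This contradicts the fact that $a$ is an $s$-vertex.

If $e$ touched some $k'>b$, the same reasoning gives

$$\mathtt{PoolV}_s(x;a,b)<\mathtt{PoolV}_s(x;k,b)\le\mathtt{PoolV}_s(x;b,k'),$$

which contradicts the fact that $b$ is an $s$-vertex. □

*Proof of Proposition 5.2.* Consider an unmarked block. By Lemma 5.1, none of its interior positions has been touched, so $x$ is a shift of $u$ on it. Its ends are $s$-vertices of $x$, and hence of $u$ by Lemma 3.1(a). It is therefore an $s$-block of $u$.

The move shifts this block to pool value zero, so the result equals $P_s(u)$ there. This justifies Step 3. Every other piece lies in a marked block, to the left of $a$, or to the right of $b$. On each of these sets $w$ is constant, which justifies Step 4.

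We need $O(1)$ calls for each earlier anchor and for each piece. □

*Proof of Theorem 5.3.* Breaks are created only at touched positions. Say that a final break other than $0$ and $m$ is *owned* by the last move that touched it. It must have been present immediately after that move.

**Cells.** Partition the positions into *cells*: each anchor of the $T$ moves is a singleton cell, and each maximal interval without anchors is a cell. There are at most $2T+1$ cells.

A move owns at most two breaks in any cell. Indeed, suppose that it touches $k_1<k<k_2$ in one cell. Then the cell has no anchors, and both blocks adjacent to $k$ lie within it. These blocks are unmarked, so Step 3 leaves no break at $k$. Only the first and last touched positions of the cell can therefore be owned.

**An auxiliary tree.** Let $H=\lceil\sqrt{\log(2T+1)}\rceil$. Arrange the cells in order as the leaves of a tree of height $H$ with at most $2^H$ children per node. It has at most $(H+1)(2T+1)$ nodes.

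A node is *occupied* by move $t$ if $t$ owns a break below it. It is *flanked* for $t$ if it is occupied by $t$ and has siblings occupied by $t$ on both sides. Let $\Phi$ be the number of pairs $(t,v)$ with $v$ flanked for $t$.

Fix $t$. Assign each occupied leaf to its lowest flanked ancestor, possibly itself, or to the root if it has none. The path from that node to the leaf always takes the first or last occupied child. So each node receives at most $2^H$ leaves, and

$$|E|\le2+2\cdot2^H(T+\Phi).\tag{3}$$

**Counting flanked pairs.** Fix a node $v$ with parent $\pi$. Let $t<t'$ be consecutive among the moves for which $v$ is flanked, and let $k$ be a break below $v$ owned by $t$.

Move $t'$ touches positions below $\pi$ on both sides of $k$. It does not touch $k$, because $t$ was the last move to do so. Hence $t'$ is a `Flatten`, and just before it $k$ is interior to a block $(a,b]$ with all of $[a,b]$ below $\pi$.

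Let $e$ be the last move before $t'$ to touch the interior of this block. Since $t$ touched $k$, we have $t\le e<t'$. By Lemma 5.1, the anchor of $e$ lies below $\pi$.

Different consecutive pairs give disjoint intervals $[t,t')$, and hence different moves $e$. So the number of moves for which $v$ is flanked is at most one plus the number of moves anchored below $\pi$. Each move is anchored below at most $H$ internal nodes, each with at most $2^H$ children. Summing over $v$ gives

$$\Phi\le(H+1)(2T+1)+H2^HT.$$

Substituting into (3), we obtain $|E|=O(H4^HT)=T\cdot2^{O(\sqrt{\log T})}$. □

*Proof of Lemma 5.4.* Write $x=u\ominus W$. The vector $W$ is nonincreasing, since it is the sum of the vectors of the moves. Add the part boundaries to $E$, and consider one part.

Inside a raw piece, $W$ has no jumps. Inside a piece $(a,b]$ with label $\sigma$, its jumps are those of $y^\sigma(u)$. Let $a'$ and $b'$ be the first and last $\sigma$-vertices of $u$ in $[a,b]$, if any exist. If $a'<b'$, schedule `Flatten`$(\sigma,a',b')$, translated into the positions and offsets of the part.

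Execute the scheduled moves from the coarsest offset to the finest. Initially $a'$ and $b'$ are $\sigma$-vertices of the part, since they are $\sigma$-vertices of $u$. By Lemma 3.2, they remain so until their move is executed, so the move is legal. Earlier moves have no jumps strictly between $a'$ and $b'$. The sequence there is thus still a shift of $u$, and the move produces exactly the required jumps.

All remaining jumps of $W$ in the part are at breaks or at the positions $a',b'$. They are nonnegative, and we produce each by a `Pinch`. The result differs from the desired part of $x$ by a shift. One `Shift`, determined by the first entry, completes the conversion.

Each piece and each part accounts for $O(1)$ moves and calls. □

### A.5 Section 6 Proofs

*Proof of Proposition 6.1.* By Theorem 5.3, every description has $\operatorname{poly}(B)$ pieces. A call on $x(v)$ takes $O(\log^6n)$ calls on $u(v)$, and hence $O(\log^{10}n)$ calls on the children. Its local work is $\operatorname{poly}(B)$. So a call takes $\operatorname{poly}(B)(\log n)^{O(h)}$ time.

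Excluding recursive uses of `Apply`, a move, a flush or a table construction needs $\operatorname{poly}(B)$ calls and local work. Each therefore takes time at most

$$\tau=\operatorname{poly}(B)(\log n)^{O(h)}.$$

Initialization takes $O(N\tau)$ time.

By Theorem 5.3 and Lemma 5.4, a flush sends at most $BF$ moves to the children, where $F=2^{O(\sqrt{\log B})}$. Let $M_j$ be the total number of moves received by nodes of height $j$. At this height there are at most $M_j/B$ flushes of full buffers. At most $2M$ further flushes are caused by insertions and deletions. Allowing also for moves issued directly to the root, we get

$$M_{j-1}\le M+BF\,(M_j/B+2M)\le FM_j+3BFM,\qquad M_h\le M.$$

Thus $M_j\le3(h+1)BF^{h+1}M$ for every $j$, and the total time is

$$(N+M)\operatorname{poly}(B)(F\log n)^{O(h)}.$$

We have $\log B=O((\log n)^{2/3})$, while $h$ and $\log(F\log n)$ are both $O((\log n)^{1/3})$. This gives the stated bound. □

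### A.6 Section 7 Proofs

*Proof of Theorem 7.1.* We may assume $\epsilon<1/2$. We first solve a small search problem. A Boolean $q\times q$ matrix $A$ is fixed. Given Boolean vectors $\mu,\nu$, we must find $s$ with $\mu_s=(A\nu)_s=1$, or report that there is none.

**The instance.** Let $n=q^2+q+1$. Put $\beta_0=\beta_n=0$ and $\beta_{jq+s}=2-A_{sj}$ for $1\le j,s\le q$. Let all other $\beta_k$ equal $2$. Define

$$c_i=-5i+\beta_i-\beta_{i-1}.$$

Define $\alpha$ on the integers modulo $n$ by $\alpha_{jq}=\nu_j$ and $\alpha_{-s}=-\mu_s$ for $1\le j,s\le q$, and let it be zero elsewhere. For $0\le s\le q$, put

$$x^{(s)}_i=-5i+\alpha_{i-s}-\alpha_{i-s-1}.$$

The vectors $c$ and $x^{(s)}$ are decreasing and have the same sum. With $\mu_0=0$, the prefix inequalities for $x^{(s)}\in\mathcal{PH}(c)$ read

$$\alpha_{k-s}+\mu_s\le\beta_k\qquad(0<k<n).$$

The right side is at least $1$. The left side exceeds $1$ only if $\mu_s=\nu_j=1$ and $k=jq+s$ for some $j$. So $x^{(s)}$ is infeasible exactly when $\mu_s=(A\nu)_s=1$.

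**The operations.** Starting from the vector $(-5i)_i$, we reach $x^{(0)}$ with $O(q)$ calls to `Set`.

Suppose that the sorted stored vector is $x^{(s-1)}$. Adding $5n$ to its smallest coordinate makes the sorted vector $x^{(s)}+5\cdot\mathbf 1$. Call `Project`. If $x^{(s)}$ is feasible, the result is $x^{(s)}$. Otherwise $y$ is nonincreasing, nonconstant and has mean $5$. Then $y_1>5$, and the largest coordinate of the result is less than $x^{(s)}_1$. One `Get` distinguishes the two cases.

If we find an infeasible $s$, we report it and initialize the structure again. Otherwise, after $s=q$ we reverse the rotations by subtracting $5n$ from the largest coordinate and projecting, $q$ times. We then clear $\alpha$. A search thus takes $O(q)$ operations, each of amortized cost $O(q^{1-2\epsilon})$, plus $q^{O(1)}$ time if it succeeds.

**The reduction.** We use the blocking argument of Vassilevska Williams and Williams (2010). Split the $m\times m$ matrix into $O((m/q)^2)$ blocks of size $q\times q$, padding with zeros, and build one structure for each.

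For each incoming vector and each block, let $\nu$ be the corresponding part of the vector. Let $\mu$ indicate the rows whose output is not yet known to be $1$. Repeat the search, updating $\mu$, until it fails. This computes the product. Each success discovers a new output entry, so there are at most $m$ successes per vector. The total time is

$$O(m^3q^{-2\epsilon})+m^2q^{O(1)}.$$

Taking $q=\lceil m^\delta\rceil$ for a small constant $\delta>0$ gives $O(m^{3-\epsilon'})$ for some $\epsilon'>0$. □
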